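# Fast convergence of Belief Propagation does not certify the contraction of high-degree PEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief Propagation (BP) and the trivial simple-update algorithm both compute the Bethe-Peierls approximation of a PEPS. For graphical models this approximation is accurate whenever the messages quickly forget their initial values and the graph has no short loops. We show that this guarantee does not extend to PEPS. For every $g$ we construct an injective PEPS of bond dimension $2$ on a graph of girth at least $g$, with degree $k$ polynomial in $g$ and physical dimension $2^k+1$. Both algorithms converge to a unique fixed point, and every sweep shrinks their distance from it by a factor $2^{-\Omega(k/(g^2\log k))}$. The state is almost a product state, yet at every site the computed density matrix is almost orthogonal to the true one. At bond dimension $2$ and fixed girth, we show that the worst-case one-step convergence needed to certify accuracy is $2^{-\Theta(k)}$, whereas $o(1/k)$ suffices for graphical models. We also show that estimating local observables remains postBQP-hard for any fixed convergence rate and girth, at a sufficiently large constant degree.

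## I. Introduction

An iterative approximation scheme makes two errors. One is the distance to its fixed point, which can be monitored while it runs. The other is the distance from the fixed point to the truth, which usually cannot. For Belief Propagation (BP) on graphical models the two are connected. Fixing the variables on the boundary of a tree-like region amounts to choosing initial messages, so the exact marginal is an average over runs of BP. If all runs quickly agree and the graph has no short loops, then BP is accurate [2–4].

Alkabetz and Arad [1] adapted BP to PEPS tensor networks. They proved that every fixed point of the trivial simple-update (trivial-SU) algorithm gives a BP fixed point with the same reduced density matrices (RDMs). This identifies the simple-update environment with the Bethe-Peierls approximation. They stressed that convergence, uniqueness and accuracy are not guaranteed, and pointed to tree-like graphs and short-range correlations as the favorable conditions. It is natural to ask whether their correspondence with graphical models can be strengthened to carry over the classical guarantee.

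Much has been learned since then [5, 6]. Cluster corrections to BP converge when the loop terms decay fast enough [7]. This condition forces correlations to decay, so it fails at critical points [8]. Midha *et al.* [9] proved that BP has a unique attracting fixed point when the tensors are nearly isometric, and that its corrections converge under a stronger assumption of the same kind. Far from the isometric point, injective PEPS are postBQP-hard to contract [10]. It is also well known that loops can carry virtual correlations which the physical state does not show [11]. To our knowledge, these works leave open whether the convergence of BP itself implies its accuracy.

In this paper we show that it does not, even when all the favorable conditions hold together. Our example has a unique fixed point, extremely fast convergence from every initialization, large girth and almost no correlations. Its BP density matrices are almost maximally wrong. We then find the order of the convergence rate that does imply accuracy. Finally, we show that any constant rate is compatible with every injective PEPS of bounded local parameters. In all our examples, the degree grows with the required girth.

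The mechanism is quantum data hiding, in which a map randomizes all unentangled inputs but not entangled ones [12]. BP probes a tensor only with product environments, whereas the true environment may be entangled. The difficulty is to make a graph without short loops supply the right entangled environment to every site, using only tensors that hide from BP themselves. We achieve this with a nilpotency argument over $\mathbb F_2$.

## II. Belief Propagation and forgetful PEPS

Let $G=(V,E)$ be a simple graph with $n$ vertices and degrees at most $k$. Its girth is the length of its shortest cycle. Every edge carries the state $|\phi\rangle=D^{-1/2}\sum_x|xx\rangle$, and $\omega(\cdot)$ denotes the expectation in the product of these states. Every vertex carries a linear map $T_a$ from its virtual legs to its physical leg. The PEPS is
$$|\psi\rangle=\bigotimes_a T_a\bigotimes_e|\phi\rangle,\qquad \langle\psi|\psi\rangle=\omega\Big(\prod_aF_a\Big),\qquad F_a:=T_a^\dagger T_a .$$
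It is *injective* if every Gram matrix $F_a$ is positive definite.

Messages are nonzero positive semi-definite matrices, taken up to scale. With $N_a$ the set of neighbors of $a$, the BP update is
$$m_{a\to b}\leftarrow \operatorname{Tr}_{N_a\setminus b}\Big(F_a\bigotimes_{c\in N_a\setminus b}m_{c\to a}^{T}\Big).\tag{1}$$
The exact RDM is $\rho_a\propto T_a\sigma_aT_a^\dagger$, where the environment $\sigma_a$ is the contraction of the rest of the network. The estimate $\rho_a^{BP}$ replaces $\sigma_a$ by $\bigotimes_c m_{c\to a}^T$ at a fixed point.

We compare positive definite matrices in Hilbert's projective metric,
$$d_H(m,m')=\ln\max_{v,w}\frac{\langle v|m|v\rangle\langle w|m'|w\rangle}{\langle v|m'|v\rangle\langle w|m|w\rangle}.$$
We call an injective PEPS **$\delta$-forgetful** if, on every directed edge, any two possible outputs of Eq. (1) are within distance $\delta$. One iteration then erases the initialization up to $\delta$. This property is gauge invariant, and it is the matrix version of the quantities used in classical convergence criteria [3, 4].

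**Lemma II.1.**

1. *If $1\le\langle v|F_a|v\rangle\le1+\epsilon$ for all $a$ and all unit product vectors $v$, the PEPS is $2\epsilon$-forgetful.*
2. *On a $\delta$-forgetful PEPS with $k\delta<4$, BP has a unique fixed point. BP and trivial-SU converge to it from every initialization, and each sweep multiplies the largest message error by at most $k\delta/4$.*
3. *If in addition all $F_a$ are diagonal and the girth is at least $g\ge4$, then $\sigma_a$ is within distance $k\delta\,(k\delta/4)^{\lfloor g/2\rfloor-2}$ of the BP environment.*

These facts are standard, and their proofs are recalled in Appendix A. Diagonal $F_a$ define an ordinary graphical model, so part 3 is the classical guarantee. It does not depend on $D$.

## III. A forgetful PEPS on which BP fails

Without the diagonal assumption, the guarantee fails completely.

**Theorem III.1.** *Let $g\ge3$, let $k=2^\ell\ge 2$ satisfy $k\ge2^{12}g^4\ell^3$, and put*
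$$h=\frac{k}{16g^2\ell},\qquad \epsilon=2^{-h}.$$
*There is a connected $k$-regular graph of girth at least $g$ with $n\le k^{4(g-1)}$ vertices, an injective PEPS on it with $D=2$ and physical dimension $2^k+1$, and a single-site state $|\star\rangle$, such that:*

1. *The PEPS is $2\epsilon$-forgetful.*
2. *The normalized state has squared overlap at least $1-\epsilon$ with $|\star\rangle^{\otimes n}$.*
3. *At the unique BP fixed point, $\langle\star|\rho_a^{BP}|\star\rangle\le\epsilon^2$ for every $a$.*
4. *Exactly contracting any region of at most $k^{(g-1)/4}$ sites that contains $a$, with the BP messages on its boundary, returns $\rho_a^{BP}$ unchanged.*

The girth is at least $\frac14\log_kn$, which is the largest possible order for this degree. Since $k^{(g-1)/4}\ge n^{1/16}$, part 4 shows that corrections evaluated on clusters see nothing until the clusters have polynomial size.

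The proof uses three lemmas, which are proved in Appendix B. The first gives a vector that product environments cannot detect. For a polynomial $q(y)=\sum_{i\le j}c_{ij}y_iy_j$ on $\mathbb F_2^k$, let $A$ be the symmetric matrix with zero diagonal and $A_{ij}=c_{ij}$ for $i<j$. The unnormalized graph state $|t\rangle=\sum_y(-1)^{q(y)}|y\rangle$ has the Pauli expansion
$$|t\rangle\langle t|=\sum_{u\in\mathbb F_2^k}(-1)^{q(u)}X^uZ^{Au},\tag{2}$$
because $q(y+u)+q(y)=q(u)+y^TAu$.

**Lemma III.2.** *For $k=2^\ell\ge16$ there is a $q$ such that (i) $|\langle t|v\rangle|^2\le2^{4\sqrt{k\ell}}$ for every unit product vector $v$, and (ii) every term of Eq. (2) with $u\ne0$ acts nontrivially on more than $k/8$ qubits.*

A random $q$ works. A bound of type (i) for random graph states is due to Ghosh, Hangleiter and Helsen [13], and we include a short proof with explicit constants. Adding linear terms to $q$ applies $Z$ gates to $|t\rangle$, so it preserves both properties and leaves $A$ unchanged.

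The second lemma gives a graph on which many of the terms in Eq. (2) fit together. Suppose the edges are colored so that each of $k$ colors appears once at every vertex. For $u\in\mathbb F_2^E$, let $u(a)\in\mathbb F_2^k$ list its values around $a$. Define a linear map $Q$ on $\mathbb F_2^E$ by
$$(Qu)_e=(Au(a))_i+(Au(b))_i\qquad\text{for an edge } e=\{a,b\}\text{ of color } i.\tag{3}$$

**Lemma III.3.** *For $g\ge3$ and $k=2^\ell\ge2$ there is a connected graph with such a coloring, with girth at least $g$ and $n\le k^{4(g-1)}$, whose color-preserving automorphisms act transitively on the vertices. For every $A$ it satisfies*
$$\dim\ker Q\ \ge\ \frac{nk}{4g^2\ell}.$$

The idea is to use the Cayley graph of a $2$-group, in the spirit of the triangular graphs of Lazebnik and Ustimenko [14]. Differences across edges lower the degree in a filtration of Jennings type [15]. Hence $Q$ is nilpotent, with an index far smaller than $k$. The matrix $A$ is arbitrary, so we may take it from Lemma III.2.

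We now choose the signs. The polynomial $\sum_aq(u(a))$ has bilinear form $u'^TQu$, so it is linear on $\ker Q$. Extend this restriction to a linear function $\sum_ec_eu_e$ on $\mathbb F_2^E$, and assign each term to one endpoint of its edge. Let $q_a$ be $q$ plus the terms assigned to $a$. Then
$$\sum_aq_a(u(a))=0\qquad\text{for all }u\in\ker Q.\tag{4}$$
Let $|t_a\rangle$ be the vector defined by $q_a$, and let $P_a=|t_a\rangle\langle t_a|$.

**Lemma III.4.** *For $S\subseteq V$, let $R(S)$ be the dimension of $\{u\in\ker Q: u(a)=0\text{ for all }a\notin S\}$. Then*
$$\omega\Big(\prod_{a\in S}P_a\Big)=2^{R(S)},\qquad R(S)\le\frac{|S|}{n}R(V).$$

*Proof of Theorem III.1.* Take the physical space $(\mathbb C^2)^{\otimes k}\oplus\mathbb C|\star\rangle$ and define
$$T_a|v\rangle=|v\rangle\oplus\epsilon\langle t_a|v\rangle|\star\rangle,\qquad F_a=\mathbb 1+\epsilon^2P_a .\tag{5}$$

*Part 1.* The assumption on $k$ is equivalent to $h\ge4\sqrt{k\ell}$. Lemma III.2 therefore gives $\langle v|P_a|v\rangle\le1/\epsilon$ for unit product vectors, and Lemma II.1 applies. The assumption also gives $h\ge256g^2\ell^2$, so $k\epsilon<1$ and $n\le1/\epsilon$.

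*Part 2.* Measure at every site whether it is in $|\star\rangle$. The probability that this happens exactly on $S$ is proportional to
$$W(S)=\epsilon^{2|S|}2^{R(S)}.$$
Put $w=\epsilon^22^{R(V)/n}$. Lemma III.3 gives $R(V)\ge4hn$, and together with Lemma III.4 we get
$$W(S)\le w^{|S|},\qquad W(V)=w^n,\qquad w\ge\epsilon^{-2}.\tag{6}$$
The outcome $S=V$ therefore has probability at least $w^n/(1+w)^n\ge1-n\epsilon^2\ge1-\epsilon$.

*Part 3.* No term of Eq. (2) acts on exactly one qubit, so the messages $m_{a\to b}=\mathbb 1$ form the fixed point. Hence $\rho_a^{BP}\propto T_aT_a^\dagger$, and $\langle\star|\rho_a^{BP}|\star\rangle=\epsilon^2/(1+\epsilon^2)$.

*Part 4.* Closing a region $U$ with identity messages is the same as replacing $F_b$ by $\mathbb 1$ outside $U$. Expand each $F_b$ with $b\in U\setminus\{a\}$ using Eq. (2). In a given term, let $S$ be the set of vertices that carry a nontrivial Pauli string. The term vanishes if one of these strings acts on an edge that leaves $S\cup\{a\}$.

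In a nonvanishing term, every vertex of $S$ thus has at least $k/8$ neighbors in $S$. If $S\neq\emptyset$, the girth forces
$$|S|>(k/8-1)^{\lfloor(g-1)/2\rfloor}\ge k^{(g-1)/4},$$
where we used $k/8-1\ge k^{3/4}$ and $\lfloor(g-1)/2\rfloor\ge(g-1)/3$. So only $S=\emptyset$ contributes, and the environment of $a$ is proportional to $\mathbb 1$. ∎

## IV. How fast is fast enough

For graphical models of fixed girth $g\ge4$, Lemma II.1 shows that the error vanishes once $\delta=o(1/k)$. For PEPS with $D=2$, the correct scale is $2^{-\Theta(k)}$.

**Theorem IV.1.** *Let $g\ge3$.*

1. *Consider a $\delta$-forgetful PEPS with bond dimension $D$, degrees at most $k$ and girth at least $g$. If $\xi:=100k^2(2D-1)^k\delta\le1$, then $\|\rho_a-\rho_a^{BP}\|_1\le\xi^{g-1}$ for every $a$.*
2. *There is a $\gamma=\Omega(1/(g^2\log g))$ with the following property. For every sufficiently large $k$, some $2^{-\gamma k}$-forgetful PEPS with $D=2$, degrees at most $k$ and girth at least $g$ has $\frac12\|\rho_a-\rho_a^{BP}\|_1\ge1-2^{-\gamma k}$ on average over $a$.*

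For part 1, we observe that product vectors determine an operator up to a factor $(2D-1)^k$ in norm. A very forgetful PEPS is therefore nearly isometric in a suitable gauge, and a loop expansion as in Refs. [7, 9, 16] applies. Part 2 overlays many copies of the example of Sec. III. The full proof is in Appendix C.

## V. Making any injective PEPS forgetful

The example can also conceal other tensors from BP.

**Theorem V.1.** *Fix $\Delta,D,\kappa,g$ and $\delta>0$. Let $|\psi\rangle$ be an injective PEPS with degrees at most $\Delta$, bond dimension $D$ and $\|F_a\|\,\|F_a^{-1}\|\le\kappa$. There is a $\delta$-forgetful PEPS $|\psi'\rangle$, on a graph of girth at least $g$, with*
$$|\psi'\rangle\propto\bigotimes_aJ_a\,|\psi\rangle .$$
*Here $J_a$ is an isometry from the range of $T_a$ into a block of sites. The block sizes, degrees and dimensions of $|\psi'\rangle$ are bounded in terms of the five fixed parameters.*

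The idea is to attach a private copy of the example to every site, and to let the original tensor act only in the $|\star\rangle$ branch. The full proof is in Appendix D.

Harley, Witteveen and Malz [10] showed that estimating a local observable to constant precision is postBQP-hard for two-dimensional injective PEPS with constant bond dimension and a large enough constant condition number. Our construction is local and efficient. Thus, **for every fixed $\delta$ and $g$, the problem remains postBQP-hard for $\delta$-forgetful PEPS of girth at least $g$ and sufficiently large constant degree.**

## VI. Discussion

The correspondence of Ref. [1] carries the Bethe-Peierls approximation from graphical models to PEPS. We have shown that it does not carry the classical accuracy guarantee. Rerunning BP or trivial-SU from other initializations cannot reveal the error in our example, and neither can enlarging the contracted region to $n^{1/16}$ sites. The singular-value assumptions of Ref. [9] constrain all virtual vectors. Theorem IV.1 shows that constraining only product vectors costs a factor exponential in the degree.

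The result is asymptotic. We have not optimized the constants, and Theorem III.1 starts at $k=2^{34}$. It says nothing about the square lattice at small bond dimension.

Degree can be traded for bond dimension if one gives up injectivity. Replace each vertex by a binary tree of index-fusing tensors with $T_a$ at its root. The state and the BP density matrices are unchanged, and the degree becomes three. After $2\ell$ iterations from any positive definite initialization, every message on an original edge is an output of Eq. (1). Taking the smallest admissible $k$, BP then forgets in $O(\log g)$ steps on a graph of girth at least $g$.

We leave open whether a fixed finite set of forgetful tensors can fail at arbitrarily large girth. It would also be interesting to find the smallest degree at which the one-step phenomenon appears.

## Appendix A: Proof of Lemma II.1

**Part 1.** A product of trace-one inputs is a mixture of pure product states. Every output therefore lies between $\mathbb 1$ and $(1+\epsilon)\mathbb 1$. Two such matrices are at distance at most $2\ln(1+\epsilon)\le2\epsilon$.

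**Part 2.** Birkhoff's theorem [17] states that a positive linear map whose image has diameter $\delta$ contracts $d_H$ by $\tanh(\delta/4)\le\delta/4$. The update (1) is linear in each input. Changing the inputs one at a time shows that the output error is at most $k\delta/4$ times the largest input error. Banach's theorem gives a unique fixed point. The same rate holds for any sweep that updates every message at least once.

Trivial-SU is such a sweep, as follows from the arguments of Refs. [1, 5]. Absorb the square root of each positive weight matrix $\lambda$ into its two tensors, and read $\lambda$ as both messages on that edge. A step on $\{a,b\}$ refactorizes a matrix of rank $D$, so it is an invertible gauge change on this edge alone. The two isometry conditions of the SVD say that the new $\lambda$ is the output of Eq. (1) in both directions. In the original gauge, the step just updates $m_{a\to b}$ and $m_{b\to a}$.

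**Part 3.** The ball of radius $r=\lfloor g/2\rfloor-1$ around $a$ induces a tree. Since the $F_b$ are diagonal, $\sigma_a$ is a nonnegative combination of contractions of this tree with boundary messages of the form $|x\rangle\langle x|$.

In each such contraction, the messages sent from depth $r$ are within $\delta$ of the fixed point. Those entering $a$ are therefore within $\delta(k\delta/4)^{r-1}$ of it. The claim follows because $d_H$ is additive under tensor products and its balls are convex cones. ∎

## Appendix B: Proofs of Lemmas III.2–III.4

### 1. Proof of Lemma III.2

Choose the $c_{ij}$ independently and uniformly. Fix a unit vector $v$ and an integer $s$. Expanding the moment and averaging over $q$ gives
$$\mathbb E|\langle t|v\rangle|^{2s}\le\sum_{Y}\prod_{j=1}^{2s}|v(y^j)|.$$
The sum runs over binary $k\times2s$ matrices $Y$ with columns $y^j$ and $YY^T=0$. As usual for stabilizer moments [18], we organize it by self-dual codes.

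The rows of $Y$ span a self-orthogonal code of even length, so they lie in some self-dual code $C\subset\mathbb F_2^{2s}$. There are at most $2^{2s^2}$ such codes. Given $C$, choose a set $I$ of $s$ coordinates onto which it projects bijectively. It also projects bijectively onto $I^c$, because a codeword supported in $I$ is orthogonal to all of $\mathbb F_2^I$. As the rows of $Y$ range over $C$, Cauchy-Schwarz gives
$$\sum_Y\prod_j|v(y^j)|\le\Big(\sum_Y\prod_{j\in I}|v(y^j)|^2\Big)^{1/2}\Big(\sum_Y\prod_{j\notin I}|v(y^j)|^2\Big)^{1/2}=1 .$$
Thus $\mathbb E|\langle t|v\rangle|^{2s}\le2^{2s^2}$.

Let $\eta$ be the maximum of $|\langle t|v\rangle|^2$ over unit product vectors. Let $\Pi=(s+1)\int|v\rangle\langle v|^{\otimes s}dv$ be the projector onto the symmetric subspace of $s$ qubits. The $s$-th tensor power of any product vector lies in the range of $\Pi^{\otimes k}$, so
$$\eta^s\le\langle t^{\otimes s}|\Pi^{\otimes k}|t^{\otimes s}\rangle=(s+1)^k\int|\langle t|v_1\cdots v_k\rangle|^{2s}\,dv_1\cdots dv_k .$$
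By Markov's inequality, $\eta^s\le2(s+1)^k2^{2s^2}$ with probability at least $1/2$. Take $s=\lceil\sqrt{k\ell}\rceil$, so that $s+1\le k$. Then
$$\log_2\eta\le1+k\ell/s+2s\le3+3\sqrt{k\ell}\le4\sqrt{k\ell},$$
which is (i).

For $u\ne0$, the vector $Au$ is uniform on $u^\perp$, so it takes any given value with probability at most $2^{1-k}$. The number of Pauli strings of weight at most $k/8$ is at most $2^{kH(1/8)}3^{k/8}<2^{3k/4}$, where $H$ is the binary entropy. Hence (ii) fails with probability at most $2^{1-k/4}<1/2$, and some $q$ has both properties. ∎

### 2. Proof of Lemma III.3

**The graph.** Index the colors by the field $\mathbb F_k$. Over the ring $\mathbb F_k[x]/(x^g)$, define the $2\times2$ matrices
$$s_i=\mathbb 1+xM_i,\qquad M_i=\begin{pmatrix}1\\ i\end{pmatrix}\begin{pmatrix}i&1\end{pmatrix}.$$
In characteristic $2$ we have $M_i^2=0$ and $s_i^2=\mathbb 1$. Let $V$ be the group that the $s_i$ generate, and join $a$ to $as_i$ by an edge of color $i$. Left multiplication preserves the colors and is transitive.

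Suppose that $1\le r<g$ and that consecutive indices in $i_1,\dots,i_r$ differ. The coefficient of $x^r$ in $s_{i_1}\cdots s_{i_r}$ is
$$\prod_{j<r}(i_j+i_{j+1})\begin{pmatrix}1\\ i_1\end{pmatrix}\begin{pmatrix}i_r&1\end{pmatrix}\neq0 .$$
Hence the graph is simple and $k$-regular, and its girth is at least $g$. Every vertex has the form $a=\sum_{j<g}a_jx^j$ with $a_0=\mathbb 1$, so $n\le k^{4(g-1)}$.

**The kernel.** Using an $\mathbb F_2$-basis of $\mathbb F_k$, describe each $a_j$ with $j\ge1$ by $4\ell$ bits, and give these bits weight $j$. Every function $f:V\to\mathbb F_2$ is represented by a multilinear polynomial in the bits. Define its degree as the least weighted degree of a representing polynomial. This is at most
$$4\ell\sum_{j<g}j=2\ell g(g-1)<L:=2\ell g^2 .$$

Right multiplication by $s_i$ sends $a_j$ to $a_j+a_{j-1}M_i$. It thus changes a bit of weight $j$ by a function of degree less than $j$. Expanding monomials, we see that $f(as_i)+f(a)$ has smaller degree than $f$, and it vanishes if $f$ is constant.

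View $u\in\mathbb F_2^E$ as $k$ functions $a\mapsto u(a)_i$. Equation (3) reads
$$(Qu)(a)_i=f_i(a)+f_i(as_i),\qquad f_i(a)=\sum_jA_{ij}u(a)_j .$$
So $Q$ strictly lowers the largest degree among the $k$ functions, and $Q^L=0$. It follows that $nk/2=\dim\ker Q^L\le L\dim\ker Q$. ∎

### 3. Proof of Lemma III.4

Insert Eq. (2) at every $a\in S$, with summation variable $u(a)$, and set $u(a)=0$ outside $S$. On one edge,
$$\langle\phi|X^\mu Z^\nu\otimes X^{\mu'}Z^{\nu'}|\phi\rangle=\delta_{\mu\mu'}\delta_{\nu\nu'} .$$
Matching the $X$ exponents says that the $u(a)$ come from a single $u\in\mathbb F_2^E$. Matching the $Z$ exponents says that $Qu=0$. By Eq. (4), every surviving term equals $+1$. This proves the first claim.

Let $K(S)$ be the space whose dimension is $R(S)$. We have $K(S)\cap K(S')=K(S\cap S')$ and $K(S)+K(S')\subseteq K(S\cup S')$. Therefore
$$R(S)+R(S')\le R(S\cup S')+R(S\cap S').$$
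Let $\theta$ be the maximum of $R(S)/|S|$ over nonempty $S$. By this inequality, the sets with $R(S)=\theta|S|$ are closed under unions. They are also closed under color-preserving automorphisms, since these commute with $Q$. The images of one nonempty such set cover $V$, so $R(V)=\theta n$. ∎

## Appendix C: Proof of Theorem IV.1

### 1. The upper bound

**Changing the gauge.** Let $m$ be the fixed point given by Lemma II.1. Multiply $T_a$ by $m_{a\to b}^{-1/2}$ on each leg, and replace the state on $\{a,b\}$ by the normalization of $(m_{a\to b}^{1/2}\otimes m_{b\to a}^{1/2})|\phi\rangle$. This only rescales $|\psi\rangle$.

We keep the symbols $T_a,F_a,\omega$ for the new objects, scale $T_a$ so that $\omega(F_a)=1$, and put $Y_a=F_a-\mathbb 1$. The BP estimate of an observable $O$ at $a$ is now $\omega(T_a^\dagger OT_a)$. The fixed-point equations say that $Y_a$ vanishes when all its legs but one are averaged in $\omega$.

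**Bounding $Y_a$.** Contracting $F_a$ with a product vector on all legs but one gives a matrix within distance $\delta$ of $\mathbb 1$. Changing one factor of a unit product vector $v$ therefore changes $\langle v|F_a|v\rangle$ by at most a factor $e^\delta$. Since $\omega(F_a)=1$ is an average of such values,
$$|\langle v|Y_a|v\rangle|\le e^{k\delta}-1\le2k\delta .$$

To pass to the operator norm we use a coherent-state expansion, as in Ref. [19]. Let $B(v)=D\big((D+1)|v\rangle\langle v|-\mathbb 1\big)$. Then
$$Y_a=\int\langle v|Y_a|v\rangle\bigotimes_iB(v_i)\,dv,\qquad\int|B(v_i)|\,dv_i=(2D-1)\mathbb 1 .$$
It follows that $\|Y_a\|\le2k\delta(2D-1)^k=\xi/(50k)=:\zeta$.

**The expansion.** Let $O$ be Hermitian with $\|O\|\le1$, and put $\tilde O=T_a^\dagger(O-\operatorname{Tr}O\rho_a^{BP})T_a$. Then $\omega(\tilde O)=0$ and $\|\tilde O\|\le2(1+\zeta)$. Write $\mathcal Z(U)=\omega(\prod_{b\in U}F_b)$, and let $\bar S$ be $S$ together with its neighbors. Expanding $F_b=\mathbb 1+Y_b$ and grouping terms by the connected component of $a$ gives
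$$\operatorname{Tr}O(\rho_a-\rho_a^{BP})=\sum_{\substack{S\ni a\\ \text{connected}}}\omega\Big(\tilde O\prod_{b\in S\setminus a}Y_b\Big)\frac{\mathcal Z(V\setminus\bar S)}{\mathcal Z(V)} .$$

If $|S|<g$, then $S$ induces a tree. Either $S=\{a\}$ or $S$ has a leaf other than $a$, and in both cases the term vanishes. Since $F_b\ge(1-\zeta)\mathbb 1$, the ratio is at most $(1-\zeta)^{-(k+1)|S|}\le1.05^{|S|}$. At most $(ek)^{s-1}$ connected sets of size $s$ contain $a$ [20]. The sum is thus bounded in absolute value by
$$2.2\sum_{s\ge g}(1.05\,ek\zeta)^{s-1}\le2.2\sum_{s\ge g}(0.06\,\xi)^{s-1}\le\xi^{g-1}.\qquad∎$$

### 2. The lower bound

Take the example of Theorem III.1 with the smallest admissible degree $k_0$, so that $\log k_0=O(\log g)$. Let $G_0,n_0,h,\epsilon,w$ be its data, and put $r=\lfloor k/k_0\rfloor$.

Finite bipartite graphs of girth $2g$ exist for any two prescribed degrees that are at least $2$ [21]. Hence there is a set of $N$ sites with a family of $n_0$-element blocks, such that every site lies in $r$ blocks and the incidence graph has girth $2g$. Place a copy of $G_0$ on every block.

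The resulting graph is simple and $rk_0$-regular. A cycle inside one copy has length at least $g$. Any other cycle gives a closed non-backtracking walk in the incidence graph, so it changes copy at least $g$ times. The girth is therefore at least $g$.

At each site, let $|t_a\rangle$ be the tensor product of its $r$ vectors, and use Eq. (5) with $\epsilon^r$ in place of $\epsilon$. The $r$ factors sit on different legs, so $\langle v|P_a|v\rangle\le\epsilon^{-r}$ for unit product vectors. As before, the PEPS is $2\epsilon^r$-forgetful, its messages converge to $\mathbb 1$, and $\langle\star|\rho_a^{BP}|\star\rangle\le\epsilon^{2r}$.

The weight of a measurement outcome $S$ factorizes over the copies. By Eq. (6) it is at most $w^{r|S|}$, with equality when $S$ contains all sites. Hence $\Pr(S)\le\epsilon^{2r|S^c|}$, and Jensen's inequality gives
$$\epsilon^{-r\,\mathbb E|S^c|}\le\mathbb E\,\epsilon^{-r|S^c|}\le(1+\epsilon^r)^N .$$
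Thus $\mathbb E|S^c|\le\epsilon^rN$, and the average trace distance is at least $1-2\epsilon^r$. The claim follows for large $k$ with $\gamma=h/(2k_0)=1/(32g^2\log_2k_0)$. ∎

## Appendix D: Proof of Theorem V.1

Two linear maps with the same Gram matrix differ by an isometry between their ranges. It therefore suffices to replace each site by a block whose contracted Gram matrix is proportional to $F_a$. We specify the new tensors by their positive definite Gram matrices, and normalize so that $\mathbb 1\le F_a\le\kappa\mathbb 1$.

**Raising the girth.** Extend every leg of $a$ by a path of $g$ new vertices, each with Gram matrix $(1-p)D^2|\phi\rangle\langle\phi|+p\mathbb 1$. Contracting one such vertex onto a leg applies the depolarizing map
$$\mathcal D_p(M)=(1-p)M+p\operatorname{Tr}(M)\,\mathbb 1/D .$$
Give $a$ itself the Gram matrix obtained from $F_a$ by applying $\mathcal D_p^{-g}$ to every leg. For small $p>0$, depending only on the fixed parameters, it lies between $\mathbb 1/2$ and $2\kappa\mathbb 1$. The block contracts to $F_a$, the new graph has girth at least $g$, and all condition numbers are bounded by a constant $\kappa'$.

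**Hiding the tensors.** Choose the example of Theorem III.1 with $k$ so large that $2\epsilon\le\min(\delta,1/\kappa')$. Let $b$ be a vertex of the new graph, normalized so that $\mathbb 1\le F_b\le\kappa'\mathbb 1$. Attach a private copy of the example by identifying $b$ with one of its vertices, $o$. This creates no cycles other than those inside the copy. Give the merged vertex the Gram matrix
$$\mathbb 1\otimes\mathbb 1+\epsilon^2P_o\otimes C_b ,$$
where $C_b$ acts on the old legs of $b$.

Contracting the copy gives $\alpha\mathbb 1+\beta C_b$, with $\alpha=\sum_{S\not\ni o}W(S)>0$ and $\beta=\sum_{S\ni o}W(S)$. Part 2 of Theorem III.1 gives $\alpha/\beta\le2\epsilon$. Choose
$$C_b=\frac\alpha\beta\,(F_b-\mathbb 1).$$
The contraction is then exactly $\alpha F_b$, and $0\le C_b\le\mathbb 1$. Every Gram matrix in the final network has expectation in $[1,1+\epsilon]$ on unit product vectors, so the network is $\delta$-forgetful by Lemma II.1. ∎

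For the hardness statement of Sec. V, apply the construction with $\delta/2$ and conjugate the observable by the isometries $J_a$. Each block is computed from a single tensor of constant size. All condition numbers are bounded, so rounding the new tensors to $O(\log n)$ bits changes both the normalized state and the forgetfulness parameter by $o(1)$.
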